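# A sharp concentration inequality for the exchange derivation of the entropy model of the correspondence matrix

Claude

*Autonomous unpublished manuscript*

We study the flat-exchange process that leads to the entropy model of the correspondence (origin–destination) matrix, in a city with $N$ residents, $n$ districts and arbitrary finite costs. From any initial state, at any time $t\ge c\ln N$ and for any $\sigma\in(0,1)$, the Euclidean distance to the entropy solution is less than

$$\sqrt N+\min\{(2n^3)^{1/2},(2n^3N)^{1/4}\}+\sqrt{(N/2)\ln\sigma^{-1}}$$

with probability at least $1-\sigma$. This radius does not depend on the costs. The explicit constant $c$ depends only on the exchange intensity and, exponentially, on the largest change of effective cost in one exchange. In the worst case over costs and district sizes, the coefficients of the first and third terms and the order of the second cannot be improved. In particular, concentration around the entropy solution on the scale $\sqrt N$ holds uniformly in costs and district sizes exactly when $n^3=O(N)$.

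## 1. Introduction

Wilson's model [1] computes a correspondence matrix $d^*$ by solving an entropy-linear program. Gasnikov, Gasnikova, Mendel and Chepurchenko [2] justify it by a Markov process $d(t)$ in which residents exchange flats. Assuming $n^2\ll N$, their main theorem states that

$$P\left(\|d(t)-d^*\|_2\ge 2\sqrt{2N}+4\sqrt{N\ln\sigma^{-1}}\right)\le\sigma,\qquad \sigma\in(0,\tfrac12),\quad t\ge c_n(d(0))\ln N. \tag{1}$$

The constant $c_n(d(0))$ is unspecified and depends on the dimension and on the initial state. Their scheme of proof applies Hoeffding's inequality to a multinomial law. The stationary law, however, is a multinomial law conditioned on its row and column sums, and the conditioning matters.

In Section 2 we replace the coefficients $2\sqrt2$ and $4$ by the optimal ones, $1$ and $1/\sqrt2$, and find the correction caused by the conditioning (Theorem 1). It follows that (1) holds for all costs when $N\ge n^3$. For suitable costs and district sizes, depending on $n$ and $N$, it fails throughout the range $n^2\ll N\ll n^3$ (Theorem 2). In Section 3 we show that, for bounded costs, every transition probability is within a factor $1+o(1)$ of its stationary value after time $O(\ln N)$ (Theorem 3). This makes the time in Theorem 1 independent of $n$, of the district sizes, of $d(0)$ and of $\sigma$.

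The closest results on the dynamics concern a fixed dimension. Barbour, Brightwell and Luczak [3] prove cutoff for density dependent processes, and concentration with model-dependent constants. Kortchemski, Bušić and Massoulié [4] prove worst-case cutoff for exchanges on tables with a fixed pattern of forbidden cells and fixed proportions. These cutoffs are in total variation, which does not control arbitrarily small $\sigma$ at a time of order $\ln N$. Equal costs give the random transposition walk [5, 6].

For the stationary law, asymptotics in fixed dimension are given in [7]. Duan, Lyu and Powell [8] allow growing dimension when the costs converge uniformly to a continuous function. They prove a central limit theorem for linear statistics, and a deviation bound of order $\sqrt{Nn^{1+\varepsilon}\ln N}$ for them. The radius obtained here is non-asymptotic, controls the whole matrix, and needs no bound on the costs or the district sizes.

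We do not look for the exact coefficient of $\ln N$, which [3, 4] identify in their settings. The constants in our time estimate are not optimized.

## 2. Concentration based on negative dependence

Let $n\ge2$. District $i$ has $L_i\ge1$ flats, $W_j\ge1$ residents work in district $j$, and $\sum_i L_i=\sum_j W_j=N$. A microstate $\omega$ is a perfect matching of residents with flats. Its matrix $d$ records the number $d_{ij}$ of residents who live in $i$ and work in $j$. It belongs to

$$\mathrm A=\Big\{d\in\mathbb R_{\ge0}^{n\times n}:\ \sum_jd_{ij}=L_i,\ \sum_id_{ij}=W_j\Big\}.$$

Norms of such matrices are taken entrywise. Let $V$ be the space of matrices with zero row and column sums. Then $V^\perp$ consists of the matrices $(\alpha_i+\alpha'_j)$.

As in [2], two residents in the cells $(i,j)$ and $(k,l)$ exchange flats at rate

$$\lambda N^{-1}\exp\big(\tfrac\beta2(T_{ij}+T_{kl}-T_{kj}-T_{il})\big).$$

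Here $\lambda,\beta>0$ and the costs $T_{ij}$ are finite. Put $K_{ij}=e^{-\beta T_{ij}}$. The process is reversible with respect to $\mu(\omega)\propto\prod K_{ij}^{d_{ij}}$. Hence the stationary law of the matrix, on the integer points of $\mathrm A$, is

$$\pi(d)=Z(L,W)^{-1}\prod_{i,j}K_{ij}^{d_{ij}}/d_{ij}!\,.$$

Denote its mean by $\bar d$. The entropy model is

$$d^*=\arg\min_{d\in\mathrm A}\sum_{i,j}d_{ij}\ln(d_{ij}/K_{ij}). \tag{2}$$

Equivalently, $d^*$ is the positive point of $\mathrm A$ with $\ln(d^*/K)\in V^\perp$. Define

$$b=\min\{(2n^3)^{1/2},(2n^3N)^{1/4}\},\qquad v=\min\{\tfrac14N,\ \tfrac12\max_iL_i,\ \tfrac12\max_jW_j\},\qquad \kappa=\max_{i,j,k,l}\frac{K_{ij}K_{kl}}{K_{il}K_{kj}}.$$

**Theorem 1.** *For every initial state, every $t\ge16000\,\lambda^{-1}\kappa^9\ln N$ and every $\sigma\in(0,1)$,*

$$P\left(\|d(t)-d^*\|_2\ge\sqrt N+b+\sqrt{2v\ln\sigma^{-1}}\right)\le\sigma, \tag{3}$$

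$$P\left(\|d(t)-\bar d\|_2\ge\sqrt N+\sqrt{N\ln\sigma^{-1}}\right)\le\sigma. \tag{4}$$

*Moreover, $\|\bar d-d^*\|_2\le\min\{b,4\kappa^6\}$.*

**Corollary.** *If $N\ge\min\{n^3,5\kappa^{12}\}$, then (1) holds with $c_n(d(0))$ replaced by $16000\,\lambda^{-1}\kappa^9$.*

Indeed, in that case $\|\bar d-d^*\|_2\le(2\sqrt2-1)\sqrt N$, and (4) applies. For districts of comparable size $v=O(N/n)$, so the last term of (3) also gains a factor of order $\sqrt n$ over (1).

The proof uses four lemmas. The first three hold for every positive matrix $K$. Put $a^2=N(1-1/n)$.

**Lemma 1.** *(i) The covariance matrix of $d$ under $\pi$ has trace at most $a^2$ and operator norm at most $N/2$.*

*(ii) There is a matrix $g$ with $g\ge\bar d$ entrywise, $\ln(g/K)\in V^\perp$ and $\sum_{i,j}(g_{ij}-\bar d_{ij})=n$.*

**Proof.** A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use two known facts.

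- Let $\Lambda$ be a positive matrix with $p$ columns and at least $p$ rows, and let $\Lambda_U$ be its submatrix with row set $U$. Then $\sum_{|U|=p}\operatorname{per}(\Lambda_U)\prod_{x\in U}z_x$ is stable [9, Section 10].
- If the generating polynomial of a random set $U$ is stable, then the events $\{x\in U\}$ are pairwise nonpositively correlated. Also, $|U\cap S|$ has a real-rooted generating polynomial for each fixed set $S$ [10].

Fix $j$, and let $U$ be the set of flats occupied by the residents who work outside $j$. For a flat $x$ in district $i$ and a resident $r$ working in $l\ne j$, put $\Lambda_{xr}=K_{il}/K_{ij}$. The probability of $U$ is proportional to $\operatorname{per}(\Lambda_U)$, so both facts apply.

(i) The entry $d_{ij}$ counts the flats of district $i$ outside $U$. Its generating polynomial is therefore real-rooted, of degree at most $W_j$. So $d_{ij}$ is distributed as a sum of $W_j$ independent Bernoulli variables, and

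$$\operatorname{Var}d_{ij}\le\bar d_{ij}(1-\bar d_{ij}/W_j)\le W_j/4.$$

Since $\sum_i\bar d_{ij}^{\,2}\ge W_j^2/n$, the trace is at most $a^2$.

The covariance matrix of column $j$ has zero row sums and nonpositive off-diagonal entries, so its norm is at most $W_j/2$. Thus the standard deviation of $\langle u,d\rangle$ is at most $\sum_j\sqrt{W_j/2}\,\|u_{\cdot j}\|_2\le\sqrt{N/2}\,\|u\|_2$.

(ii) Add one flat $x_0$ in district 1 and one resident working in $j$. Let $g_{ij}$ be the mean of $d_{ij}$ in this enlarged city:

$$g_{ij}=K_{ij}\,\frac{Z(L+e_1-e_i,W)}{Z(L+e_1,W+e_j)}.$$

Doing this for every $j$ gives a matrix with $\ln(g/K)\in V^\perp$ and column sums $W_j+1$.

In the enlarged city, the law of $U$ given $x_0\notin U$ is its law in the original city. For each old flat $x$, nonpositive correlation gives $P(x\notin U\mid x_0\notin U)\le P(x\notin U)$. Summing over district $i$ yields $\bar d_{ij}\le g_{ij}$. ●

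**Lemma 2.** $\|\bar d-d^*\|_2\le b$.

**Proof.** The matrix $\Delta=\bar d-d^*\in V$ is a circulation on the complete bipartite graph of rows and columns. Decompose it into simple cycles that follow its signs: $\Delta=\sum_Cw_C\chi_C$ with $w_C>0$. Here $\chi_C\in V$ equals $\operatorname{sign}\Delta$ on the at most $2n$ cells of $C$ and vanishes elsewhere. In particular, $\sum_{C\ni e}w_C=|\Delta_e|$ for each cell $e$.

We have $\langle\chi_C,\ln(g/d^*)\rangle=0$, and $g\ge\bar d>d^*$ on the positive cells of $C$. Hence $C$ has a negative cell $e$ with $g_e>d^*_e$, and there $|\Delta_e|<g_e-\bar d_e$. Charging each cycle to such a cell gives $\sum_Cw_C\le n$. Therefore $\|\Delta\|_\infty\le n$ and $\|\Delta\|_2\le n\sqrt{2n}$.

Next, by Pinsker's inequality,

$$\frac{\|\Delta\|_1^2}{2N}\le\sum\bar d\ln\frac{\bar d}{d^*}\le\sum\bar d\ln\frac g{d^*}=\sum d^*\ln\frac g{d^*}\le\sum(g-d^*)=n.$$

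So $\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1\le n\sqrt{2Nn}$. ●

**Lemma 3.** *Let $d^*(\theta)$ solve (2) with the weights $K_{ij}e^{\theta_{ij}}$, and let $h(\theta)=d^*(\theta)-d^*$. Then $h$ is smooth and bounded, has bounded derivative, and satisfies*

$$\operatorname{div}h(\theta)\le a^2,\qquad\|h(\theta)\|_2^2\le v\langle\theta,h(\theta)\rangle. \tag{5}$$

**Proof.** Smoothness follows from the implicit function theorem. Write $p=d^*(\theta)$ and $D=\operatorname{diag}p$, and let $J(\theta)$ be the Jacobian of $h$. Differentiating the optimality condition shows that $y=Ju$ satisfies $y\in V$ and $D^{-1}y-u\in V^\perp$. Thus $J=D^{1/2}\Pi D^{1/2}$, where $\Pi$ is the orthogonal projection onto $D^{-1/2}V$.

The unit vector supported in column $j$ with entries $\sqrt{p_{ij}/W_j}$ lies in the kernel of $\Pi$. Hence $\operatorname{tr}J\le\sum p_{ij}(1-p_{ij}/W_j)\le a^2$.

For $y\in V$, the cell $(i,j)$, the rest of its row, the rest of its column and the remaining block each sum to $\pm y_{ij}$. So $\|y\|_\infty\le\|y\|_1/4$, and by Cauchy–Schwarz

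$$\|y\|_2^2\le\tfrac14\|y\|_1^2\le\tfrac N4\langle y,D^{-1}y\rangle.$$

Similarly, $\|y_{i\cdot}\|_2^2\le\frac12\|y_{i\cdot}\|_1^2\le\frac{L_i}2\sum_jy_{ij}^2/p_{ij}$ for each row, and likewise for each column. Thus $\|Ju\|_2^2\le v\langle y,D^{-1}y\rangle=v\langle u,Ju\rangle$. Apply this bound and Jensen's inequality to $h(\theta)=\int_0^1J(s\theta)\theta\,ds$. ●

The next lemma turns these estimates into a tail bound. It uses the Gaussian linearization of a squared norm, as in [11], together with information about all exponential tilts, as in stochastic localization [12].

**Lemma 4.** *Let $X$ be a random vector with finitely many values. Let $m(\theta)$ and $\Sigma(\theta)$ be its mean and covariance after reweighting by $e^{\langle\theta,X\rangle}$. Suppose that, for all $\theta$,*

$$\operatorname{tr}\Sigma(\theta)\le a^2,\qquad\|m(\theta)-h(\theta)\|_2\le b,$$

*where $h$ is a smooth bounded map with bounded derivative that satisfies (5). Here $a,v>0$ and $b\ge0$ are arbitrary. Then, for $\rho>0$,*

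$$P(\|X\|_2\ge a+b+\rho)\le e^{-\rho^2/(2v)}.$$

**Proof.** Take $s>0$ with $u=vs<1$. Under $E_s$, reweight the law of $X$ by $e^{s\|X\|_2^2/2}$ and set $\theta=sX+\sqrt s\,\xi$, where $\xi$ is an independent standard Gaussian vector. The joint density is proportional to $P(X=x)e^{\langle\theta,x\rangle-\|\theta\|_2^2/(2s)}$. So, given $\theta$, the vector $X$ has mean $m(\theta)$ and covariance $\Sigma(\theta)$.

Put $M^2=E_s\|h(\theta)\|_2^2$. By (5) and Gaussian integration by parts,

$$M^2\le vE_s\langle\theta,h\rangle=u\big(E_s\langle m,h\rangle+E_s\operatorname{div}h\big)\le u(M^2+bM+a^2).$$

Hence $M\le\frac{ub}{1-u}+a\sqrt{\frac u{1-u}}$, and

$$E_s\|X\|_2^2\le a^2+(M+b)^2\le\frac{a^2}{1-u}+\frac{2ab\sqrt u}{(1-u)^{3/2}}+\frac{b^2}{(1-u)^2}\le\frac{(a+b)^2}{(1-u)^2}.$$

The left side is twice the derivative in $s$ of $\ln Ee^{s\|X\|_2^2/2}$. Integration gives

$$\ln Ee^{s\|X\|_2^2/2}\le\frac{(a+b)^2}{2v}\cdot\frac u{1-u}.$$

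Markov's inequality with $u=\rho/(a+b+\rho)$ completes the proof. ●

**Proof of Theorem 1.** Reweighting $\pi$ by $e^{\langle\theta,d\rangle}$ replaces $K$ by $Ke^\theta$. By Lemmas 1–3, Lemma 4 therefore applies to $X=d-d^*$ under $\pi$.

It also applies to $X=d-\bar d$, with $h=m$ and with $b,v$ replaced by $0,N/2$. Indeed, the Jacobian of $m$ is $\Sigma$, so (5) follows from Lemma 1(i) by the last step of the proof of Lemma 3.

In both cases take $\rho=\sqrt N-a+\sqrt{2v\ln\sigma^{-1}}$. We have $\sqrt N-a\ge\sqrt N/(2n)$, $v\le N/2$ and $n\le N$. So the events in (3) and (4) have stationary probability at most $\sigma e^{-1/(4N^2)}$.

At the stated times, Theorem 3 below shows that the law of $d(t)$ is at most

$$(1+\kappa N^{4-8\kappa})\,\pi\le(1+N^{-4})\,\pi\le e^{1/(4N^2)}\pi.$$

This proves (3) and (4). The last assertion is Lemma 2 together with Lemma 6 below. ●

The term $b$ cannot be removed.

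**Theorem 2.** *For all $n\ge16$ and $N\ge2n$ there are district sizes and finite costs such that*

$$\pi\big(\|d-d^*\|_2\ge b/5000\big)\ge1-e^{-n/6400}.$$

*If $n\to\infty$ and $N=o(n^3)$, then $b/\sqrt N\to\infty$. For these cities, with $\sigma$ fixed and $n$ large, (1) fails at all large times.*

**Proof.** Put $k=\lfloor n/16\rfloor$, $\ell=\min\{k,\lfloor\sqrt{N/n}\rfloor\}$ and $M=4k\ell$. There are three kinds of districts.

- The districts $1,\dots,\ell$ have $L_1=W_\ell=M$, and all their other margins equal $2M$.
- Another $k$ districts, indexed by $\alpha$, have $L_\alpha=W_\alpha=1$.
- The remaining districts have $L_i=W_i\ge1$, chosen to make the total $N$. This is possible because $(2\ell-1)M\le N/2$ and $n\le N/2$.

For the moment allow zero weights. Let $K_{ii}=1$ for all $i$, $K_{i+1,i}=1$ for $i<\ell$, $K_{1\alpha}=1$ and $K_{\alpha\ell}=1/(10M)$. All other weights are zero. A matrix of $\mathrm A$ supported on these cells has

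$$d_{1\alpha}=d_{\alpha\ell}=1-d_{\alpha\alpha}=z_\alpha,\qquad d_{ii}=M-Y\ \ (i\le\ell),\qquad d_{i+1,i}=M+Y\ \ (i<\ell),$$

where $Y=\sum_\alpha z_\alpha$. Under $\pi$,

$$\frac{\pi(Y=y+1)}{\pi(Y=y)}=\frac{k-y}{y+1}\cdot\frac{(M-y)^\ell}{10M(M+y+1)^{\ell-1}}\le\frac{k-y}{10(y+1)}.$$

So $Y$ is stochastically dominated by a binomial variable with parameters $k$ and $1/11$. Hoeffding's inequality gives $\pi(Y\ge k/7)<e^{-k/200}$.

By symmetry and strict convexity, the solution of (2) has all $z_\alpha$ equal to one number $p\in(0,1)$. The optimality condition reads

$$\frac{p^2}{1-p}=\frac{(M-kp)^\ell}{10M(M+kp)^{\ell-1}}\ge\frac1{10}\Big(1-\frac kM\Big)^{2\ell}\ge\frac1{20}.$$

Hence $p\ge1/5$, and $\|d-d^*\|_2\ge2k\sqrt\ell/35$ on the event $Y<k/7$. Since $k\ge n/32$ and $b^2\le64n^2\ell$, this distance is at least $b/4480$.

Finally, replace the zero weights by $\eta>0$ and let $\eta\to0$. The law $\pi$ converges to the one above. Every limit point of $d^*$ vanishes on the added cells and minimizes (2) on the corresponding face of $\mathrm A$, so $d^*$ converges too. A sufficiently small $\eta$ gives the claim. ●

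**Remark 1.** Neither the first nor the third term of (3) can be multiplied by a constant smaller than 1, even if the other terms are enlarged by constant factors. Take equal costs and $L_i=W_j=N/n$, and let $N\to\infty$ with $n$ fixed. Then $v=N/(2n)$ and $b=o(\sqrt N)$. By the classical limit theorem for Pearson's statistic, $n^2\|d-d^*\|_2^2/N$ converges under $\pi$ to the law $\chi^2_{(n-1)^2}$.

For large $n$, the limit of $\|d-d^*\|_2/\sqrt N$ concentrates at 1, which settles the first term. For $n=2$, its upper $\sigma$-quantile is asymptotic to $\sqrt{\frac12\ln\sigma^{-1}}$ as $\sigma\to0$, which settles the third.

## 3. Convergence time based on entropy decay

Let $P_t$ be the transition function on microstates, and put $\tau=2000\,\kappa^8/\lambda$.

**Theorem 3.** *For all microstates $\omega,\omega'$ and all $t\ge3\tau\ln N$,*

$$\left|\frac{P_t(\omega,\omega')}{\mu(\omega')}-1\right|\le\kappa N^4e^{-t/\tau}.$$

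The ordinary logarithmic Sobolev inequality would give only time $O(\ln^2N)$, since its constant has order $\ln N$ already for equal costs [14]. We use the interpolating family of $p$-log-Sobolev inequalities [15], and estimate its constants by the martingale method of [14, 16]. The input to that method is a coupling built on the idea of the randomness recycler [17].

**Preliminaries.** Call both residents and flats *vertices*. Write $ux$ for the event that $u$ is matched with $x$. For $x,x'$ on the same side, $\omega^{xx'}$ is $\omega$ with $x$ and $x'$ interchanged, and $\omega^{xx}=\omega$. An interchange multiplies $\mu(\omega)$ by a factor in $[\kappa^{-1},\kappa]$.

Conditioning on a set of pairs leaves a smaller system with the same property. We therefore consider such a system with any number $m\le N$ of residents, and still call its law $\mu$. For fixed $ux$, the map $(\omega,x')\mapsto\omega^{xx'}$, with $\omega$ containing $ux$, is a bijection onto all matchings. This gives the first two of the following facts.

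- **(a)** $1/(\kappa m)\le\mu(ux)\le\kappa/m$.
- **(b)** If $\omega\sim\mu(\cdot\mid ux)$ and $x'$ is uniform and independent, the law of $\omega^{xx'}$ is at most $\kappa^2\mu$.
- **(c)** If $\omega\sim\mu(\cdot\mid ux)$ and $x'\ne x$ is fixed, the law of $\omega^{xx'}$ has a density $\rho(y)\in[\kappa^{-1},\kappa]$ with respect to $\mu(\cdot\mid ux')$. It depends only on the new partner $y$ of $x$.

For (c), the density is proportional to the weight of the pair $yx'$ divided by the weight of the pair $yx$. The ratio of any two of its values is thus at most $\kappa$.

**The coupling.** Start from a pair $u_0x_0$, a matching $\omega_0\sim\mu(\cdot\mid u_0x_0)$ and an empty set $\Phi_0$ of frozen pairs. Stage $k=0,1,\dots$ runs as follows.

1. Draw $x'_k$ with probabilities $\mu(u_kx'\mid\Phi_k)$, using fresh randomness. Set $\omega_{k+1}=\omega_k^{x_kx_k'}$ and $\Phi_{k+1}=\Phi_k\cup\{u_kx'_k\}$.
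2. If $x'_k=x_k$, stop. Otherwise put $u_{k+1}=x_k$, and let $x_{k+1}$ be its partner in $\omega_{k+1}$.
3. Stop with probability $1/(\kappa\rho(x_{k+1}))$, where $\rho$ is the density (c) in the system $\mu(\cdot\mid\Phi_k)$. Otherwise go to stage $k+1$.

The procedure stops by stage $m-1$. Call the last matching $\omega_\infty$. The *history* at stage $k$ consists of $u_0,x_0,x_0',\dots,x_k$ and the fact that this stage is reached.

Given the history, $\omega_k\sim\mu(\cdot\mid\Phi_k,u_kx_k)$. This follows by induction, because both $\rho$ and the stopping probability depend on the matching only through $x_{k+1}$. Given also $x'_k$, the procedure stops at stage $k$ with probability at least $1/\kappa$, and conditionally on stopping $\omega_{k+1}\sim\mu(\cdot\mid\Phi_{k+1})$.

Averaging $\mu(\cdot\mid\Phi_{k+1})$ over $x_k'$ gives $\mu(\cdot\mid\Phi_k)$. Backward induction now shows that $\omega_\infty\sim\mu(\cdot\mid\Phi_k)$ given the history at stage $k$. In particular, $\omega_\infty\sim\mu$ for every initial pair.

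Put $\gamma=1-1/\kappa$ and

$$\nu_k(\omega,u,x)=E\big[\mathbf 1\{\text{stage }k\text{ is reached},\ u_k=u,\ x_k=x\}\,\mu(\omega\mid\Phi_k)\big].$$

This is the probability that the event in braces occurs and $\omega_\infty=\omega$. Given the history and $x_k'$, the probability of continuing is at most $\gamma$. Also, $x_{k+1}$ is the partner of $x'_k$ in $\omega_k$, so by (a) it takes any given value with probability at most $\kappa/(m-k-1)$. Averaging over $x'_k$, we obtain

$$\sum_{u,x}\nu_k(\omega,u,x)\le\gamma^k\mu(\omega),\qquad\nu_{k+1}(\omega,u,x)\le\frac\kappa{m-k-1}\sum_{u'}\nu_k(\omega,u',u). \tag{6}$$

We shall also use $1/(m-k)\le(k+1)/m$ for $0\le k<m$.

For $0<\varepsilon\le\frac12$ and a positive function $F$, define

$$\Psi_\varepsilon(p,q)=\frac{(p^\varepsilon-q^\varepsilon)(p^{1-\varepsilon}-q^{1-\varepsilon})}{\varepsilon(1-\varepsilon)},\qquad\mathcal D_\varepsilon(F)=\sum_{r<s}E_\mu\Psi_\varepsilon\big(F(\omega),F(\omega^{rs})\big),$$

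where the sum is over pairs of residents. Expanding the product shows that $\Psi_\varepsilon$ is jointly convex. By Cauchy–Schwarz for $\int_q^pz^{-1/2}dz$, it is at least $4(\sqrt p-\sqrt q)^2$. Write $\operatorname{Ent}F=E_\mu[F\ln(F/E_\mu F)]$.

**Lemma 5.** *In the full system,*

$$\operatorname{Ent}F\le C_\varepsilon\,\mathcal D_\varepsilon(F)/N,\qquad C_\varepsilon=500\kappa^{15/2}+4\varepsilon\ln N.$$

**Proof.** First take a system of size $m\le N$ and normalize $E_\mu F=1$. Run the coupling with $\omega_0\sim\mu$, an independent uniform resident $u_0$, and $x_0$ the partner of $u_0$. Put $G=E[F(\omega_0)\mid u_0,x_0]$. We claim that

$$E[G\ln G]\le C_\varepsilon\,\mathcal D_\varepsilon(F)/m^2. \tag{7}$$

Here $\nu_0(\omega,u,x)=\mu(\omega)\mu(ux)/m$, so (a) and (6) give

$$\nu_k(\omega,u,x)\le\kappa^2\gamma^{(k-2)_+}(k+1)^2\mu(\omega)/m^2 .$$

By (c), the law of $(\omega_{k+1},u_k,x_k)$ on the event that stage $k$ is reached is at most $\kappa\nu_k$. This triple determines $\omega_k$: interchange $x_k$ with the partner of $u_k$. For fixed $k$ the side of $u_k$ is fixed, and each exchange arises from two pairs $(u,x)$. Hence

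$$E\Big[\big(\sqrt{F(\omega_{k+1})}-\sqrt{F(\omega_k)}\big)^2;\ \text{stage }k\text{ is reached}\Big]\le\frac{\kappa^3\gamma^{(k-2)_+}(k+1)^2}{2m^2}\,\mathcal D_\varepsilon(F).$$

Since $\sqrt\gamma\le1-1/(2\kappa)$, we have $\sum_k(k+1)\gamma^{(k-2)_+/2}\le3+4\kappa+4\kappa^2\le11\kappa^2$. Also $E[F(\omega_\infty)\mid u_0,x_0]=1$. Apply the triangle inequality in $L^2$, first conditionally on $(u_0,x_0)$ and then along the stages:

$$E(\sqrt G-1)^2\le E\big(\sqrt{F(\omega_0)}-\sqrt{F(\omega_\infty)}\big)^2\le61\kappa^7\,\mathcal D_\varepsilon(F)/m^2. \tag{8}$$

We split $E[G\ln G]=E[G\ln G-G+1]$ into two parts.

On $\{G\le4\kappa^4\}$ use the standard inequality $z\ln z-z+1\le(2+\ln_+z)(\sqrt z-1)^2$. It follows, with $z=w^2$, from $\ln w\le2(w-1)/(w+1)$ for $w\le1$ and $2\ln w\le w-1/w$ for $w\ge1$. By (8), this part is at most $244\kappa^7(1+\ln\kappa)\mathcal D_\varepsilon(F)/m^2$.

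For the other part, put $B=E[F(\omega_0^{x_0x'})\mid u_0,x_0]$, where $x'$ is an independent uniform flat. By (a) and (b), $G\le\kappa m$ and $B\le\kappa^2$. On $\{G>4\kappa^4\}$ we thus have $B/G\le\frac12G^{-1/2}\le\frac14$. Using $1-e^{-y}\ge y/(1+y)$, we get there

$$\Psi_\varepsilon(G,B)\ge\frac{G(1-G^{-\varepsilon/2})}{2\varepsilon}\ge\frac{G\ln G}{4+2\varepsilon\ln(\kappa m)}.$$

By convexity, $E\Psi_\varepsilon(G,B)\le2\mathcal D_\varepsilon(F)/m^2$. So the second part is at most $(8+2\ln\kappa+4\varepsilon\ln N)\mathcal D_\varepsilon(F)/m^2$. Adding the parts and using $1+\ln\kappa\le\frac32\sqrt\kappa$ proves (7).

Now reveal the flats of the $N$ residents in a uniformly random order, independent of $\omega$. By the chain rule, $\operatorname{Ent}F$ is the sum of the expected one-step entropies. When $m$ residents remain, (7) and homogeneity bound the next step in terms of the exchanges among these residents. A given pair remains with probability $m(m-1)/(N(N-1))$. Therefore

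$$\operatorname{Ent}F\le C_\varepsilon\mathcal D_\varepsilon(F)\sum_{m=2}^N\frac{m(m-1)}{m^2N(N-1)}\le\frac{C_\varepsilon\mathcal D_\varepsilon(F)}N.\qquad●$$

**Proof of Theorem 3.** Let $\mathcal E$ be the Dirichlet form of the process. Every exchange has rate at least $\lambda/(N\sqrt\kappa)$, so Lemma 5 gives

$$\mathcal E(F^{1-\varepsilon},F^\varepsilon)\ge\frac{\lambda\varepsilon(1-\varepsilon)}{2\sqrt\kappa\,C_\varepsilon}\operatorname{Ent}F. \tag{9}$$

Expanding (9) around $F=1$ and then letting $\varepsilon\to0$ shows that the spectral gap is at least $1/\tau$.

We follow Gross's argument (see [18]), with norms taken in $L^q(\mu)$. Put $f_t=f_t^\omega=P_t(\omega,\cdot)/\mu$. Let $\varepsilon(t)$ solve

$$\varepsilon'=\frac{\lambda\varepsilon}{4\sqrt\kappa\,C_\varepsilon},\qquad\varepsilon(0)=\frac1{2N},$$

and set $q=1/(1-\varepsilon)$ and $F=f_t^q$. For $t>0$, as long as $\varepsilon\le\frac12$, (9) gives

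$$\frac d{dt}\ln\|f_t\|_{q}=\frac{\varepsilon'\operatorname{Ent}F-\mathcal E(F^{1-\varepsilon},F^\varepsilon)}{E_\mu F}\le0.$$

The value $\varepsilon=\frac12$, that is $q=2$, is reached at a time

$$t_1\le\tau\ln N+8\lambda^{-1}\sqrt\kappa\ln N\le\tfrac32\tau\ln N.$$

Repeated use of (a) gives $\mu(\omega)\ge(\kappa N)^{-N}$. Hence $\|f_{t_1}\|_2\le\|f_0\|_{q(0)}=\mu(\omega)^{-1/(2N)}\le\sqrt{\kappa N}$. The spectral gap then yields $\|f_s-1\|_2\le\sqrt\kappa N^2e^{-s/\tau}$ for $s\ge\frac32\tau\ln N$.

By reversibility, $P_t(\omega,\omega')/\mu(\omega')-1=E_\mu[(f^\omega_{t/2}-1)(f^{\omega'}_{t/2}-1)]$. The Cauchy–Schwarz inequality completes the proof. ●

The same coupling gives the remaining assertion of Theorem 1.

**Lemma 6.** $\|\bar d-d^*\|_2\le4\kappa^6$.

**Proof.** Put $\Delta=\bar d-d^*$. As in Lemma 3, $\|\Delta\|_2\le\|\Delta\|_1/2\le N$. So we may assume $\delta:=2\kappa^6/N\le\frac12$. Run the coupling in the full system from a fixed pair $rx$, and let $sy$ be a disjoint pair.

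If $sy$ belongs to $\omega_\infty$ but not to $\omega_0$, then $x_k\in\{s,y\}$ at some reached stage $k\ge1$. Only one of $s,y$ lies on the side of $x_k$. By (6), this event has probability at most

$$\mu(sy)\sum_{k\ge1}\kappa(k+1)\gamma^{k-1}/N\le2\kappa^3\mu(sy)/N\le\delta\mu(sy).$$

If $sy$ belongs to $\omega_0$ but not to $\omega_\infty$, then $\{s,y\}=\{x'_k,x_{k+1}\}$ at the stage where this pair is first broken. By (a), this event has probability at most

$$\sum_{k\ge0}\gamma^k\kappa^2(k+1)(k+2)/N^2=2\kappa^5/N^2\le\delta\mu(sy).$$

Thus $\mu(rx,sy)/(\mu(rx)\mu(sy))\in[1-\delta,1+\delta]$.

The ratio $\mu(rx,sy)/\mu(ry,sx)$ equals the corresponding cross-ratio of $K$, which is also that of $d^*$. Moreover, $\mu(rx)=\bar d_{ij}/(L_iW_j)$ when $rx$ lies in the cell $(i,j)$. So $\varphi=\ln(\bar d/d^*)$ satisfies

$$|\varphi_{ij}-\varphi_{i1}-\varphi_{1j}+\varphi_{11}|\le\ln\frac{1+\delta}{1-\delta}\le3\delta.$$

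Pinsker's inequality in both directions and $\Delta\in V$ now give $\|\Delta\|_1^2/N\le\langle\Delta,\varphi\rangle\le3\delta\|\Delta\|_1$. Hence $\|\Delta\|_2\le\|\Delta\|_1/2\le3\kappa^6$. ●

**Remark 2.** The order $\ln N$ in Theorem 1 cannot be lowered. Take $n=2$, equal costs, margins $N/2$ and a diagonal initial matrix. Then $\|Ed(t)-d^*\|_2=Ne^{-\lambda t}/2$. If (3) holds at time $t$ for all $\sigma$, this quantity is $O(\sqrt N)$. So $\lambda t\ge\frac12\ln N-O(1)$.

**Remark 3.** Unlike the radius, the time must depend on the costs, at least through a power of $\kappa$. Take $n=3$, margins $N/3$ and a diagonal initial matrix. Let $K_{ij}=\eta<1$ if $j-i\equiv2\pmod3$, and $K_{ij}=1$ otherwise. Then $\kappa=\eta^{-2}$.

Let $S(d)=\sum d_{ij}\,((j-i)\bmod3)$. An exchange increases $S$ only by turning the residues $\{0,0\}$ into $\{1,2\}$, or $\{0,1\}$ into $\{2,2\}$. Such an exchange adds 3 and has rate at most $\lambda\sqrt\eta/N$. Hence $ES(d(t))\le\frac32N\lambda\sqrt\eta\,t$, whereas $S(d^*)=N(1+2\eta)/(2+\eta)\ge N/2$. For $t\le\kappa^{1/4}/(12\lambda)$, the Markov and Cauchy–Schwarz inequalities give $\|d(t)-d^*\|_2\ge N/16$ with probability at least $\frac12$. The best exponent of $\kappa$ thus lies between $1/4$ and $9$; we do not determine it.

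## LIST OF CITED LITERATURE

1. *Wilson A.G.* Entropy in urban and regional modelling. London: Pion, 1970.
2. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary interpretations of entropy model for correspondence matrix calculation // Matem. Mod. 2016. V. 28. No. 4. P. 111–124.
3. *Barbour A.D., Brightwell G., Luczak M.* Convergence to equilibrium for density dependent Markov jump processes. arXiv:2505.12926.
4. *Kortchemski A., Bušić A., Massoulié L.* Macroscopic cutoff for a constrained switch chain. arXiv:2612.19353.
5. *Diaconis P., Shahshahani M.* Generating a random permutation with random transpositions // Z. Wahrsch. Verw. Gebiete. 1981. V. 57. P. 159–179.
6. *Simper M.* Random transpositions on contingency tables. arXiv:2208.10700.
7. *Takayama N., Kuriki S., Takemura A.* A-hypergeometric distributions and Newton polytopes. arXiv:1510.02269.
8. *Duan D., Lyu H., Powell W.* Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
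9. *Choe Y.-B., Oxley J.G., Sokal A.D., Wagner D.G.* Homogeneous multivariate polynomials with the half-plane property // Adv. Appl. Math. 2004. V. 32. P. 88–187.
10. *Borcea J., Brändén P., Liggett T.M.* Negative dependence and the geometry of polynomials // J. Amer. Math. Soc. 2009. V. 22. P. 521–567.
11. *Hsu D., Kakade S.M., Zhang T.* A tail inequality for quadratic forms of subgaussian random vectors // Electron. Commun. Probab. 2012. V. 17. No. 52.
12. *Eldan R.* Thin shell implies spectral gap up to polylog via a stochastic localization scheme // Geom. Funct. Anal. 2013. V. 23. P. 532–569.
13. *Hoeffding W.* Probability inequalities for sums of bounded random variables // J. Amer. Statist. Assoc. 1963. V. 58. P. 13–30.
14. *Lee T.-Y., Yau H.-T.* Logarithmic Sobolev inequality for some models of random walks // Ann. Probab. 1998. V. 26. P. 1855–1873.
15. *Mossel E., Oleszkiewicz K., Sen A.* On reverse hypercontractivity // Geom. Funct. Anal. 2013. V. 23. P. 1062–1097.
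16. *Gao F., Quastel J.* Exponential decay of entropy in the random transposition and Bernoulli–Laplace models // Ann. Appl. Probab. 2003. V. 13. P. 1591–1600.
17. *Fill J.A., Huber M.* The randomness recycler: a new technique for perfect sampling // Proc. 41st IEEE FOCS. 2000. P. 503–511.
18. *Diaconis P., Saloff-Coste L.* Logarithmic Sobolev inequalities for finite Markov chains // Ann. Appl. Probab. 1996. V. 6. P. 695–750.
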